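# Adaptive Sampling Is Worth at Most a Factor $2e^{\gamma}$ in Batch Size for the Mini-batch Stochastic Recursive Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a long inner loop, an epoch of mini-batch SARAH multiplies the mean squared gradient by a factor of order $1/b$, where $b$ is the batch size. Adaptive importance sampling tries to lower this factor, and we determine how much it can gain. Consider any strongly convex quadratic finite sum, with independently sampled batches and $b\to\infty$. A rule that chooses a new distribution in every epoch improves on the best fixed distribution by at most $2e^{\gamma}=3.562\ldots$, where $\gamma$ is Euler's constant. This holds even if the rule sees all component gradients at no cost. The constant is independent of the dimension, the number of components and the condition number, and it is best possible. The same bound compares step-by-step gradient-difference sampling with the best fixed schedule. The epoch-wise result also holds locally for smooth problems with irreducible Hessians, such as logistic regression. For least squares we find the best fixed distribution in closed form.

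**Keywords:** Mini batches, SARAH algorithm, Adaptive sampling, Products of random matrices

**MSC Classification:** 90C15 · 90C25 · 60B20

## 1 Introduction

Training a model on $n$ examples commonly leads to the problem

$$\min_{\omega\in\mathbb R^d}P(\omega)=\frac1n\sum_{i=1}^nf_i(\omega),\tag{1}$$

where the $f_i$ are smooth and $P$ is strongly convex. Least squares and regularized logistic regression are the standard cases. Variance reduced methods such as SVRG [2] and SARAH [3, 4] solve (1) at a linear rate. They work in epochs, each consisting of one full gradient and many sampled gradient differences.

The speed of these methods depends on the sampling distribution. The classical choice is a fixed distribution proportional to the smoothness constants [6–8]. For the Kaczmarz method and for least-mean-squares, Agaskar et al. [9] and Défossez and Bach [10] optimized fixed distributions through the exact second-moment recursion.

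A second line of work lets the distribution follow the iterates. Csiba et al. [11] did this for dual coordinate ascent. Shen et al. [12] used the variance-minimizing probabilities, which are proportional to the norms of the gradient differences. Later papers approximate such probabilities by safe bounds [13] or by online learning [14–16]. These analyses give upper bounds on the error. They do not say how large the gain over a well-chosen fixed distribution can be.

Our starting point is the work of Yang, Wang, Peng and Zhou [1]. They combine mini-batch SARAH with Barzilai–Borwein (BB) step sizes [5], and their method Ada-MB-SARAH-BB recomputes gradient-difference probabilities once per epoch. They state the same factor $1/b$ per epoch with and without adaptive sampling, and observe a slight advantage for the adaptive method. This raises the following question: *how small can any sampling rule make the constant in front of $1/b$?*

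At a favorable point, tailored probabilities can lower the second moment of the estimator by a factor $n$. A rule also influences where the next iterate falls, so it might steer the method toward such points. We show that the long-run benefit is nevertheless bounded by a universal constant. To our knowledge no such bound was known.

Our contributions are as follows.

1) For every quadratic problem, starting point and number of epochs, adaptivity gains at most $C_*:=2e^\gamma$ per epoch in the large-batch limit (Theorem 1). In the long run a single fixed distribution is within $C_*$ of every epoch-wise rule (Theorem 2). A local version holds for non-quadratic problems (Theorem 3).

2) For least squares we compute the best fixed distribution. Sampling by squared row norms is then within a universal factor of every epoch-wise rule, on every data set (Proposition 1).

3) We show that $C_*$ cannot be lowered (Theorem 4). It is approached by sampling proportionally to a small power of the gradient differences.

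The nearest classical result is the little Grothendieck inequality [17]. It compares adaptive and fixed weights for one step in the worst direction, with constant $\pi/2$. Theorem 4 shows that this constant is exceeded over many epochs. We use a Gaussian logarithmic inequality from Barvinok's work on permanents [18], measures on matrix products of the kind introduced by Kusuoka [19], and Kingman's convexity argument [20]. The new step is the potential function of Lemma 3, which controls all adaptive choices at once.

Section 2 describes the method and the sampling rules. Section 3 proves the bounds. Section 4 works out three examples, and Section 5 concludes.

## 2 The Algorithms

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The gradient after $k$ epochs is $g_k=\nabla P(\tilde\omega_k)$.

### 2.1 The MB-SARAH Method with Independent Sampling

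**Algorithm 1**

**Input:** initial point $\tilde\omega_0$, step size $\eta$, inner length $m$, mean batch size $b$, a sampling rule.

For $k=1,2,\ldots$:

1. Set $\omega_0=\tilde\omega_{k-1}$ and $v_0=\nabla P(\omega_0)$.
2. For $t=0,\ldots,m-1$:
   - Set $\omega_{t+1}=\omega_t-\eta v_t$.
   - Obtain a probability vector $p_t$ from the rule, and draw independent counts $N_{t,i}\sim\mathrm{Poisson}(bp_{t,i})$.
   - Set $\displaystyle v_{t+1}=v_t+\sum_{i=1}^n\frac{N_{t,i}}{bnp_{t,i}}\big(\nabla f_i(\omega_{t+1})-\nabla f_i(\omega_t)\big)$.
3. Set $\tilde\omega_k=\omega_m$.

**Remark 1.** Equivalently, a batch consists of $\mathrm{Poisson}(b)$ independent draws from $p_t$. This is the with-replacement form of independent sampling [21]. The batches in [1] have exactly $b$ elements. Section 4.3 shows that this permits exact cancellations under which no universal constant exists.

### 2.2 Basic Assumptions

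**Assumption 1.** *Each $f_i$ is quadratic with Hessian $H_i$, and $\|H_i\|\le L_{\max}$. The mean $H=\frac1n\sum_iH_i$ satisfies $\mu I\preceq H\preceq LI$ with $\mu>0$. The step size $\eta\in(0,1/L)$ is fixed, and $m=m(b)$ satisfies $b(1-\eta\mu)^{2m}\to0$ as $b\to\infty$.*

The components need not be convex. The condition on $m$ holds when $m$ is proportional to $b$, which is the scaling allowed in [1].

Fix $\delta\in(0,1]$, as small as desired, and let $\Delta$ be the set of probability vectors with all entries at least $\delta/n$. A *schedule* is a sequence $p=(p_t)_{t\ge0}$ in $\Delta$. Let $\mathcal P_0$ be the set of constant schedules and $\mathcal P_1$ the set of all schedules. Throughout, $\mathcal P$ is one of these two sets. Both are convex, and both are compact in the product topology.

**Assumption 2.** *Each $p_t$ lies in $\Delta$ and is determined by the past. At the start of epoch $k$ there is a schedule $p^k\in\mathcal P$, determined by the past $\mathcal F_{k-1}$, such that*

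$$\mathbb E\big[\|p_t-p^k_t\|_1\mid\mathcal F_{k-1}\big]\le\chi_t(b)\qquad(t<m).$$

*Here the $\chi_t$ are fixed functions with $\chi_t(b)\to0$ as $b\to\infty$.*

A rule may depend on $b$, on all the $f_i$, on the whole history and on its own random numbers. An *epoch-wise rule* picks one vector in $\Delta$ at the start of each epoch, as in [1]. Every such rule satisfies Assumption 2 with $\mathcal P=\mathcal P_0$ and $\chi_t=0$. The step-by-step rule

$$p_{t,i}=\frac\delta n+(1-\delta)\frac{\|\nabla f_i(\omega_{t+1})-\nabla f_i(\omega_t)\|}{\sum_j\|\nabla f_j(\omega_{t+1})-\nabla f_j(\omega_t)\|},\tag{2}$$

taken to be uniform when $v_t=0$, satisfies it with $\mathcal P=\mathcal P_1$ (Remark 2).

### 2.3 The Gaussian Recursion

Put $M=I-\eta H$. For a pair $a=(t,i)$, which we call a *letter*, put $B_a=\eta H_iM^t/n$ and $p_a=p_{t,i}$. With independent standard normal variables $\xi_a$, define

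$$G(p)=\sum_a\frac{\xi_a}{\sqrt{p_a}}B_a,\qquad \mathcal T_p(X)=\mathbb E\,G(p)XG(p)^T=\sum_a\frac{B_aXB_a^T}{p_a}.\tag{3}$$

These series converge geometrically in $t$, uniformly in $p$. The Cauchy–Schwarz inequality for the terms with $t=0$ gives

$$\operatorname{tr}\mathcal T_p(X)\ge\eta^2\mu^2\operatorname{tr}X\qquad(X\succeq0).\tag{4}$$

Let $\rho(p)$ be the spectral radius of $\mathcal T_p$ on symmetric matrices, and let

$$\rho_*=\min_{p\in\mathcal P}\rho(p).$$

## 3 Convergence Analysis

All $o(1)$ terms refer to $b\to\infty$. They are uniform over starting points and over rules satisfying Assumption 2.

### 3.1 Convergence Results for Quadratic Functions

Assumptions 1 and 2 are in force. Within an epoch, put

$$D_t=\sum_i\frac{N_{t,i}-bp_{t,i}}{bnp_{t,i}}H_i,\qquad U_0=I,\qquad U_{t+1}=(M-\eta D_t)U_t.$$

Then $v_t=U_tg_{k-1}$ and $g_k=g_{k-1}-\eta H\sum_{t<m}v_t$. Summing the recursion for $v_t$ gives

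$$g_k=A_kg_{k-1},\qquad A_k=U_m+\eta\sum_{t<m}D_tU_t.$$

**Lemma 1.** *On an enlarged probability space there are matrices $G_k$ such that, given $\mathcal F_{k-1}$, the matrix $G_k$ has the law of $G(p^k)$ and*

$$\mathbb E\big[\|\sqrt bA_k-G_k\|_F^2\mid\mathcal F_{k-1}\big]\le\varepsilon_b^2.\tag{5}$$

*The numbers $\varepsilon_b\to0$ depend only on $d$ and the parameters in Assumptions 1 and 2, and not on $n$.*

*Moreover, let $y_0=z_0$ be any vector, $y_k=\sqrt bA_ky_{k-1}$ and $z_k=G_kz_{k-1}$. For fixed $K$ and a fixed continuous $\Psi$ with $\Psi(cz)=c^2\Psi(z)$,*

$$|\mathbb E\Psi(y_K)-\mathbb E\Psi(z_K)|\le o(1)\|z_0\|^2.\tag{6}$$

*Proof.* Condition on $\mathcal F_{k-1}$, put $r=1-\eta\mu$, and let $C$ denote constants independent of $n$ and $b$. Given the past, $D_t$ is centered and $\mathbb E\|D_t\|_F^2\le dL_{\max}^2/(\delta b)$. Hence $e_t=\mathbb E\|U_t-M^t\|_F^2$ satisfies

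$$e_0=0,\qquad e_{t+1}\le r^2e_t+(C/b)(e_t+dr^{2t}).$$

For large $b$ we have $r^2+C/b\le(r^2+r)/2<r$, and therefore

$$e_t\le Cr^t/b.\tag{7}$$

For $\pi\in\Delta$ let $W(\pi)=\sum_i\xi_iH_i/(n\sqrt{\pi_i})$. Given the past, $\sqrt bD_t$ is a centered compound Poisson matrix with the same covariance as $W(p_t)$. This covariance is bounded, and the jumps have norm at most $L_{\max}/(\delta\sqrt b)$.

The quadratic Wasserstein distance between these two laws tends to zero, uniformly in $n$, $(H_i)$ and $p_t$. Indeed, any sequence of instances with $b\to\infty$ has a subsequence along which the covariances converge. Along it, both characteristic functions converge to the same Gaussian one, and the second moments converge too. This implies Wasserstein convergence [22, Theorem 6.9].

Using the same $\xi_i$ for two distributions also gives

$$\mathbb E\|W(\pi)-W(\pi')\|_F^2\le\frac{dL_{\max}^2}{n^2}\sum_i\Big|\frac1{\pi_i}-\frac1{\pi'_i}\Big|\le\frac{dL_{\max}^2}{\delta^2}\|\pi-\pi'\|_1.$$

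At step $t$, couple $\sqrt bD_t$ optimally, given the past, with a matrix $W_t$ of law $W(p_t^k)$. The couplings can be chosen measurably [22, Corollary 5.22]. By Assumption 2, $\mathbb E\|\sqrt bD_t-W_t\|_F^2$ is bounded and tends to zero for each $t$. The conditional law of $W_t$ is fixed at the start of the epoch, so the $W_t$ are independent. Draw $W_t$ independently for $t\ge m$, and set $G_k=\eta\sum_{t\ge0}W_tM^t$. Then

$$\sqrt bA_k-G_k=\sqrt bU_m+\eta\sum_{t<m}\sqrt bD_t(U_t-M^t)+\eta\sum_{t<m}(\sqrt bD_t-W_t)M^t-\eta\sum_{t\ge m}W_tM^t.$$

In $L^2$, the first term is $O(\sqrt b\,r^m+r^{m/2})$ and the second is $O(b^{-1/2})$, by (7). The third tends to zero by dominated convergence, and the fourth is $O(r^m)$. This proves (5).

Next,

$$y_k-z_k=G_k(y_{k-1}-z_{k-1})+(y_k-G_ky_{k-1}).\tag{8}$$

Induction gives $\mathbb E\|z_K\|^2\le C^K\|z_0\|^2$ and $\mathbb E\|y_K-z_K\|^2\le o(1)\|z_0\|^2$. By continuity and homogeneity, for every $\epsilon>0$ there is $C_\epsilon$ with $|\Psi(y)-\Psi(z)|\le\epsilon\|z\|^2+C_\epsilon\|y-z\|^2$. This gives (6). □

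**Remark 2.** Estimate (7) uses only that $p_t\in\Delta$ is determined by the past. Rule (2) is a $(2L_{\max}/\mu)$-Lipschitz function of $v_t/\|v_t\|$ in the $\ell_1$ norm. Define $p_t^k$ by evaluating this function at the direction of $M^tg_{k-1}$. Since $\|M^tg\|\ge(1-\eta L)^t\|g\|$, estimate (7) verifies Assumption 2 with $\chi_t(b)=C_tb^{-1/2}$.

**Lemma 2** (cf. [18]). *A centered Gaussian vector $Z$ satisfies $\mathbb E\log\|Z\|^2\ge\log\mathbb E\|Z\|^2-\log C_*$.*

*Proof.* The case $Z=0$ is trivial. Otherwise scale so that $\|Z\|^2=\sum_j\sigma_j\xi_j^2$ with $\sigma_j\ge0$ and $\sum_j\sigma_j=1$. By concavity, $\log\|Z\|^2\ge\sum_j\sigma_j\log\xi_j^2$. Finally, $\mathbb E\log\xi_j^2=-\gamma-\log2$. □

Let $\mathbb R^d=E_1\oplus\cdots\oplus E_J$ be an orthogonal decomposition into subspaces invariant under every $H_i$. The case $J=1$ is allowed. The matrices $B_a$, $A_k$ and $G_k$ preserve each $E_j$. Write $z^{(j)}$ for the component of $z$ in $E_j$. Let $\alpha$ be a probability vector on $\{1,\ldots,J\}$, and omit indices with $\alpha_j=0$ from sums and products weighted by $\alpha$.

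The next lemma is the main step.

**Lemma 3.** *Suppose $z_0^{(j)}\ne0$ whenever $\alpha_j>0$. For deterministic $q=(q^1,\ldots,q^K)\in\mathcal P^K$, put*

$$R_j(q)=\operatorname{tr}\mathcal T_{q^K}\cdots\mathcal T_{q^1}\big(z_0^{(j)}z_0^{(j)T}\big),\qquad F(q)=\sum_j\alpha_j\log R_j(q).$$

*However the schedules $p^k$ depend on the past, the sequence $z_k=G_kz_{k-1}$ satisfies*

$$\mathbb E\sum_j\alpha_j\log\|z_K^{(j)}\|^2\ge\min_{\mathcal P^K}F-K\log C_*.$$

*Proof.* By (4), $F$ is finite. It is continuous, so it has a minimizer $q$.

For a word $u=(a_{k+1},\ldots,a_K)$, put

$$S_u=\frac{B_{a_K}}{\sqrt{q^K_{a_K}}}\cdots\frac{B_{a_{k+1}}}{\sqrt{q^{k+1}_{a_{k+1}}}},$$

with $S_u=I$ for the empty word. On words $w$ of length $K$, define the probability measure

$$Q_j(w)=\|S_wz_0^{(j)}\|^2/R_j(q).$$

For a shorter word $u$, let $Q_j(u)$ be the probability that $w$ ends in $u$. Let $\nu_k$ be the law of the $k$-th letter under $\sum_j\alpha_jQ_j$.

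Move $q^k$ along the segment toward any $p\in\mathcal P$. The derivative of $F$ at $q$ in this direction is $1-\sum_a\nu_k(a)p_a/q_a^k$. Termwise differentiation is valid because all entries lie in $[\delta/n,1]$. The derivative is nonnegative, so Jensen's inequality gives

$$\sum_a\nu_k(a)\log\frac{q_a^k}{p_a}\ge0\qquad\text{for every }p\in\mathcal P.\tag{9}$$

The measure $\nu_k$ is deterministic. Therefore (9) also holds for a schedule chosen after seeing the past.

Define the potential

$$\Phi_k(z)=\sum_j\alpha_j\sum_uQ_j(u)\log\frac{\|S_uz^{(j)}\|^2}{Q_j(u)},$$

where $u$ runs over words of length $K-k$ with $Q_j(u)>0$. Then

$$\Phi_0(z_0)=F(q),\qquad\Phi_K(z)=\sum_j\alpha_j\log\|z^{(j)}\|^2.$$

Since $Q\log(x/Q)\le x$, the positive parts of the terms of $\Phi_k(z_k)$ have finite total expectation. We may therefore interchange sums and expectations.

Condition on $\mathcal F_{k-1}$, and write $z=z_{k-1}$ and $p=p^k$. The vector $S_uz_k^{(j)}$ is centered Gaussian, with second moment

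$$\sum_a\frac{\|S_uB_az^{(j)}\|^2}{p_a}=\sum_a\frac{q_a^k}{p_a}\|S_{(a,u)}z^{(j)}\|^2.\tag{10}$$

Apply Lemma 2 and discard the letters with $Q_j(a,u)=0$. Jensen's inequality with the weights $Q_j(a,u)/Q_j(u)$ then gives

$$\mathbb E\Big[\log\frac{\|S_uz_k^{(j)}\|^2}{Q_j(u)}\,\Big|\,\mathcal F_{k-1}\Big]\ge-\log C_*+\sum_a\frac{Q_j(a,u)}{Q_j(u)}\Big(\log\frac{\|S_{(a,u)}z^{(j)}\|^2}{Q_j(a,u)}+\log\frac{q_a^k}{p_a}\Big).$$

Multiply by $\alpha_jQ_j(u)$, sum over $j$ and $u$, and use (9). The result is

$$\mathbb E[\Phi_k(z_k)\mid\mathcal F_{k-1}]\ge\Phi_{k-1}(z_{k-1})-\log C_*.$$

Taking expectations for $k=1,\ldots,K$ finishes the proof. □

We next show that changing the schedule deterministically from epoch to epoch does not help in the long run. Let $I_j$ be the projector onto $E_j$. Let $\rho_j(p)$ be the spectral radius of $\mathcal T_p$ on symmetric matrices on $E_j$.

**Lemma 4.** *Each $\log\rho_j$ is convex on $\mathcal P$, and $\rho=\max_j\rho_j$. If $\bar q$ is the average of $q^1,\ldots,q^K\in\mathcal P$, then*

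$$\operatorname{tr}\mathcal T_{q^K}\cdots\mathcal T_{q^1}(I_j)\ge\rho_j(\bar q)^K.$$

*Proof.* The map $\mathcal S=\mathcal T_{q^K}\cdots\mathcal T_{q^1}$ preserves the semidefinite order. On $E_j$ its norm, induced by the operator norm, is therefore $\|\mathcal S(I_j)\|$. The same holds for its powers. Its spectral radius is thus

$$\operatorname{spr}(\mathcal S)=\lim_{N\to\infty}\big(\operatorname{tr}\mathcal S^N(I_j)\big)^{1/N}\le\operatorname{tr}\mathcal S(I_j).\tag{11}$$

The same formula on $\mathbb R^d$, with $I=\sum_jI_j$, gives $\rho=\max_j\rho_j$.

By (3), $\operatorname{tr}\mathcal S^N(I_j)$ is a nonnegative combination of products of the log-convex functions $1/q_a^k$. Sums, products and limits preserve log-convexity. Hence $\log\operatorname{spr}(\mathcal S)$ is convex in $(q^1,\ldots,q^K)$. It is also invariant under cyclic shifts of these arguments. Averaging the $K$ shifts gives $\operatorname{spr}(\mathcal S)\ge\rho_j(\bar q)^K$. □

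The $H_i$ are symmetric, so the orthogonal complement of a common invariant subspace is again invariant. We may therefore choose every $E_j$ to be a minimal nonzero common invariant subspace.

**Lemma 5.** *For such a decomposition there are a probability vector $\alpha$ and $c>0$ with the following property. If $\|z_0^{(j)}\|=1$ whenever $\alpha_j>0$, then*

$$\min_{\mathcal P^K}F\ge\log c+(K-d)\log\rho_*\qquad(K>d).$$

*Proof.* Consider the set of $\zeta\in\mathbb R^J$ for which some $p\in\mathcal P$ satisfies $\zeta_j\ge\log\rho_j(p)$ for all $j$. By Lemma 4 this set is convex and disjoint from $\{\zeta:\max_j\zeta_j<\log\rho_*\}$. A separating hyperplane gives a probability vector $\alpha$ with

$$\sum_j\alpha_j\log\rho_j(p)\ge\log\rho_*\qquad(p\in\mathcal P).\tag{12}$$

Let $\mathcal T$ be the map (3) for uniform sampling. Let $c_0\in[1/n,1]$ be the largest constant such that

$$\Big(\frac1n\sum_i|y^TH_iz|\Big)^2\ge\frac{c_0}n\sum_i(y^TH_iz)^2\qquad\text{for all }y,z.$$

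By Cauchy–Schwarz, $\mathcal T_p(X)\succeq c_0\mathcal T(X)$ for all $p$ and all $X\succeq0$.

For a unit vector $z\in E_j$, let $V_\ell$ be the range of $\mathcal T^\ell(zz^T)$. Then $V_{\ell+1}$ is the span of the spaces $B_aV_\ell$. Since

$$\sum_aB_a=\eta H\sum_{t\ge0}M^t=I,$$

we have $V_\ell\subseteq V_{\ell+1}$. The chain is therefore constant from $\ell=d$ on. Thus $V_d$ is invariant under every $B_{(0,i)}=\eta H_i/n$, and minimality gives $V_d=E_j$. By compactness of the unit sphere there is $c>0$ such that

$$\mathcal T_{q^d}\cdots\mathcal T_{q^1}(zz^T)\succeq c_0^d\,\mathcal T^d(zz^T)\succeq cI_j$$

for all $j$, all unit $z\in E_j$ and all $q$. Lemma 4 now gives $R_j(q)\ge c\rho_j(\bar q)^{K-d}$, where $\bar q$ is the average of $q^{d+1},\ldots,q^K$. Apply (12). □

We first compare adaptive and non-adaptive sampling over a finite number of epochs.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and fix $K$. For a given starting point, let $\mathcal E_K$ be the infimum of $\mathbb E\|g_K\|^2$ over sequences of $K$ schedules in $\mathcal P$ chosen in advance. Then every rule satisfies*

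$$\mathbb E\|g_K\|^2\ge(1-o(1))\,(2e^\gamma)^{-K}\,\mathcal E_K.$$

*The $o(1)$ term does not depend on $n$.*

*Proof.* Assume $g_0\ne0$, and take $J=1$ and $z_0=g_0$. Lemma 3 and Jensen's inequality give $\mathbb E\|z_K\|^2\ge C_*^{-K}\min R_1$. Apply (6) with $\Psi=\|\cdot\|^2$, both to the given rule and to deterministic schedules. This yields

$$b^K\mathbb E\|g_K\|^2\ge C_*^{-K}\min R_1-o(1)\|g_0\|^2,\qquad b^K\mathcal E_K\le\min R_1+o(1)\|g_0\|^2.$$

By (4), $\min R_1\ge(\eta\mu)^{2K}\|g_0\|^2$, so both errors are relative errors of size $o(1)$. □

In our main result the number of epochs tends to infinity first, at a fixed batch size.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(i) If one schedule $p\in\mathcal P$ is used in every epoch, then*

$$\limsup_{k\to\infty}\big(\mathbb E\|g_k\|^2\big)^{1/k}\le\frac{\rho(p)+o(1)}b.$$

*(ii) Let $g_0$ lie outside a finite union of proper subspaces, which depends only on the $H_i$. Then every rule satisfying Assumption 2 has*

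$$\liminf_{k\to\infty}\big(\mathbb E\|g_k\|^2\big)^{1/k}\ge\frac{\rho_*-o(1)}{2e^\gamma\,b}.$$

*In particular, for large $b$ and almost every starting point, one fixed distribution with batch size $3.57\,b$ converges faster than every epoch-wise rule with batch size $b$.*

*Proof.* By (5), $\mathbb E\|g_{k+1}\|^2\le(C/b)\mathbb E\|g_k\|^2$. It is therefore enough to prove each bound along the multiples of some fixed $K$.

(i) Let $\theta>\rho(p)$. By (11) we can choose $K$ with $\operatorname{tr}\mathcal T_p^K(I)\le\theta^K/2$. For large $b$, (6) then gives $\mathbb E[\|g_{k+K}\|^2\mid\mathcal F_k]\le(\theta/b)^K\|g_k\|^2$. Iterate this inequality.

(ii) Take the decomposition, $\alpha$ and $c$ from Lemma 5, and put

$$\Psi(z)=\prod_j\|z^{(j)}\|^{2\alpha_j}.$$

Then $\Psi(z)\le\|z\|^2$, and $\Psi(g_0)>0$ when $g_0\notin\bigcup_jE_j^\perp$.

Let $0<\theta<\rho_*/C_*$, and choose $K>d$ with $c\rho_*^{K-d}C_*^{-K}\ge2\theta^K$. Let $z_0$ have a unit component in each $E_j$ with $\alpha_j>0$, and no other components. Lemmas 3 and 5 and Jensen's inequality give $\mathbb E\Psi(z_K)\ge2\theta^K$. By (6), for all large $b$,

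$$\mathbb E\Psi(y_K)\ge\theta^K,\tag{13}$$

uniformly over these $z_0$ and over all rules.

Now condition on $\mathcal F_k$ and suppose $\Psi(g_k)>0$. Apply (13) to epochs $k+1,\ldots,k+K$, with $z_0^{(j)}=g_k^{(j)}/\|g_k^{(j)}\|$ for $\alpha_j>0$. The epoch matrices preserve each $E_j$, so $\Psi(g_{k+K})=b^{-K}\Psi(y_K)\Psi(g_k)$. Hence

$$\mathbb E[\Psi(g_{k+K})\mid\mathcal F_k]\ge(\theta/b)^K\Psi(g_k).$$

This also holds when $\Psi(g_k)=0$. Iterating gives $\mathbb E\|g_{\ell K}\|^2\ge(\theta/b)^{\ell K}\Psi(g_0)$ for all $\ell$. □

**Remark 3.** The results do not require $b$ to exceed $n$. For Theorem 1 this is part of the statement. In Theorem 2, repeating every component equally often leaves $c$, $\alpha$ and $\rho_*$ unchanged, because by convexity it is best to give copies equal probabilities. The threshold for $b$ in (ii) is then unchanged as well.

**Remark 4.** For epoch-wise rules the lower bounds survive adaptive step sizes $\eta_k\in[\eta,\eta']$ with $\eta'<1/L$. This includes the BB steps of [1], which lie in $[b/(mL),b/(m\mu)]$, when $b/m$ is fixed and less than $\mu/L$.

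Indeed, Lemma 1 holds uniformly on this interval. In an eigenbasis of $H$, the map $X\mapsto\eta^2\sum_tM^tXM^t$ multiplies entry $(j,l)$ by

$$\frac{\eta}{\lambda_j+\lambda_l-\eta\lambda_j\lambda_l}=\sum_{h\ge0}\eta^{h+1}\frac{(\lambda_j\lambda_l)^h}{(\lambda_j+\lambda_l)^{h+1}}.$$

Each coefficient matrix in this series is positive semidefinite. By the Schur product theorem, a larger step can only increase the second moment (10). The proof of Lemma 3 needs only a lower bound on that moment.

### 3.2 Convergence Results for Non-quadratic Functions

Now let each $f_i$ be $C^2$ with $\|\nabla^2f_i\|\le L_{\max}$, and let $P$ be $\mu$-strongly convex with minimizer $\omega_*$. Define $\mathcal T_p$ and $\rho_*$ from $H_i=\nabla^2f_i(\omega_*)$, with $\eta$ and $m$ as in Assumption 1.

**Theorem 3.** *Suppose the $H_i$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$. There are radii $r_b>0$ such that both bounds of Theorem 2 hold for $\mathcal P=\mathcal P_0$, for all epoch-wise rules and all starts with $0<\|g_0\|\le r_b$, when $g_k$ is replaced by*

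$$\bar g_k=g_k\,\mathbf 1\{\|g_\ell\|\le r_b\text{ for all }\ell\le k\}.$$

*Since $\|g_k\|\ge\|\bar g_k\|$, the lower bound also holds for $g_k$ itself.*

*Proof.* Fix $b$, and form $A_k$ from the $H_i$ and the actual counts. The true epoch obeys the recursions of Section 3.1, with each Hessian replaced by its average on $[\omega_t,\omega_{t+1}]$.

Each draw has weight at most $1/(b\delta)$. Hence there is a polynomial $Z$ in the $m$ batch sizes such that $\|\omega_t-\omega_*\|\le Z\|g_{k-1}\|$ for all $t\le m$, and

$$\|g_k-A_kg_{k-1}\|\le Z\,\phi(Z\|g_{k-1}\|)\,\|g_{k-1}\|.$$

Here $\phi$ is a bounded common modulus of continuity of the Hessians at $\omega_*$. The batch sizes are independent $\mathrm{Poisson}(b)$ variables under every rule. By dominated convergence we can choose $r_b$ so that this error has conditional $L^2$ norm at most $\|g_{k-1}\|/b$ whenever $\|g_{k-1}\|\le r_b$.

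From such a point, Markov's inequality and (5) show that $\|g_k\|>r_b$ has probability $O(1/b)$. The fourth moments of $G_k$ are bounded, so Cauchy–Schwarz on this event gives

$$\mathbb E\big[\|\sqrt b\,\bar g_k-G_k\bar g_{k-1}\|^2\mid\mathcal F_{k-1}\big]\le o(1)\|\bar g_{k-1}\|^2.$$

By (8), estimate (6) holds for $y_k=b^{k/2}\bar g_k$, from any starting epoch. Here $J=1$ and $\Psi=\|\cdot\|^2$, so the proof of Theorem 2 uses (6) only for this sequence, up to scaling. That proof therefore applies unchanged. □

For $\ell_2$-regularized logistic regression, $H_i=c_ix_ix_i^T+\lambda I$ with $c_i>0$. The hypothesis holds if the nonzero data vectors span $\mathbb R^d$ and cannot be split into two nonempty mutually orthogonal groups.

## 4 Examples

### 4.1 Least Squares

Let $H_i=x_ix_i^T$ with $x_i\ne0$, and let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $H$. Put $Y=(2I-\eta H)^{-1}$.

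**Proposition 1.** *Every fixed distribution $p$ with positive entries satisfies*

$$\rho(p)\ge\sum_{j=1}^d\frac{\eta\lambda_j}{2-\eta\lambda_j},$$

*with equality for $p_i\propto x_i^TYx_i$. For $p_i\propto\|x_i\|^2$ we have $\rho(p)\le\eta\operatorname{tr}H/(2-\eta L)$.*

*Proof.* Write $\mathcal T_p=\mathcal N\mathcal L^{-1}$, where

$$\mathcal N(X)=\eta^2\sum_i\frac{H_iXH_i}{n^2p_i},\qquad\mathcal L(X)=X-MXM.$$

Both maps are self-adjoint for the trace inner product, $\mathcal L$ is positive definite, and $\mathcal L(Y)=\eta H$. The Rayleigh principle and Cauchy–Schwarz give

$$\rho(p)\ge\frac{\langle Y,\mathcal NY\rangle}{\langle Y,\mathcal LY\rangle}=\frac{\eta}{\operatorname{tr}(YH)}\sum_i\frac{(x_i^TYx_i)^2}{n^2p_i}\ge\eta\operatorname{tr}(YH).$$

This is the stated sum. In the other direction,

$$\mathcal T_p(\eta H)=\mathcal N(Y)\preceq\Big(\eta\max_i\frac{x_i^TYx_i}{np_i}\Big)\eta H.$$

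Since $H\succ0$ and $\mathcal T_p$ preserves order, the factor in parentheses bounds $\rho(p)$. Substitute the two distributions. □

By Theorem 2, on every least-squares problem with $H\succ0$ and from almost every start, no epoch-wise rule improves on squared-norm sampling by more than $2e^\gamma/(1-\eta L/2)+o(1)$.

### 4.2 Sharpness of the Constant

Take $d=n$ and $H_i=n\,\mathbf e_i\mathbf e_i^T$, where the $\mathbf e_i$ are the coordinate vectors. Then $H=I$. Put $\sigma^2=\eta/(2-\eta)$. For any schedule,

$$\rho(p)=\max_i\sum_{t\ge0}\frac{\eta^2(1-\eta)^{2t}}{p_{t,i}}.$$

Averaging over $i$ shows that $\rho_*=\sigma^2n$ for both $\mathcal P_0$ and $\mathcal P_1$, attained by uniform sampling.

For $s\in(0,1/2]$ and an epoch starting with gradient $g\neq0$, use

$$p_i=\frac\delta n+(1-\delta)\frac{|g_i|^{2s}}{\sum_j|g_j|^{2s}}.\tag{14}$$

Here $|g_i|$ is proportional to $\|\nabla f_i(\omega_1)-\nabla f_i(\omega_0)\|$, so $s=1/2$ is gradient-difference sampling.

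**Theorem 4.** *For every $\epsilon>0$ there are $\delta$, $s$ and $n$ such that, for all large $b$ and every start, rule (14) satisfies*

$$\limsup_{k\to\infty}\big(\mathbb E\|g_k\|^2\big)^{1/k}\le\frac{(1+\epsilon)\rho_*}{2e^\gamma\,b}.$$

*Proof.* Let $\Psi(z)=(\frac1n\sum_i|z_i|^{2s})^{1/s}$, and normalize so that $\Psi(g)=1$. The coordinates of $G(p)g$ have the law of $\sigma g_i\xi_i/\sqrt{p_i}$ with independent $\xi_i$. Also $p_i\ge(1-\delta)|g_i|^{2s}/n$. Hence

$$\mathbb E\Psi(G(p)g)\le\frac{\sigma^2n}{1-\delta}\,\mathbb E\Big(\frac1n\sum_i\beta_i|\xi_i|^{2s}\Big)^{1/s},\qquad\beta_i=|g_i|^{2s(1-s)}.$$

Jensen's inequality gives $\sum_i\beta_i\le n$, and the normalization gives $\max_i\beta_i\le n^{1-s}$. Thus $\sum_i\beta_i^2\le n^{2-s}$.

For independent centered variables $X_i$ and $h\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\sum_iX_i\|_{L^h}\le C_h(\sum_i\|X_i\|_{L^h}^2)^{1/2}$. Apply it with $h=1/s$ and $X_i=\beta_i(|\xi_i|^{2s}-\mathbb E|\xi|^{2s})/n$. We obtain, for a constant $C'_s$ depending only on $s$,

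$$\mathbb E\Psi(G(p)g)\le\frac{\rho_*}{1-\delta}\big(\mathbb E|\xi|^{2s}+C'_sn^{-s/2}\big)^{1/s}\,\Psi(g).$$

As $s\to0$, we have $(\mathbb E|\xi|^{2s})^{1/s}\to\exp(\mathbb E\log\xi^2)=1/C_*$. Choose $\delta$ and $s$ small, and then $n$ large, so that the coefficient is at most $(1+\epsilon/2)\rho_*/C_*$.

For these fixed parameters, $\Psi$ is comparable to $\|\cdot\|^2$. By (6) with $K=1$, for large $b$,

$$\mathbb E[\Psi(g_k)\mid\mathcal F_{k-1}]\le\frac{(1+\epsilon)\rho_*}{C_*b}\Psi(g_{k-1}).$$

Iterating proves the claim. □

### 4.3 Batches of Exactly Fixed Size

Let $n=d=2$, $H_1=\operatorname{diag}(1,2)$ and $H_2=\operatorname{diag}(2,1)$. Suppose each batch consists of exactly $b$ independent draws.

For $p=(1/3,2/3)$, both matrices $H_i/(2p_i)$ have first diagonal entry $3/2$. The first coordinate is then free of noise, and an epoch multiplies it by $(1-3\eta/2)^m$. The choice $p=(2/3,1/3)$ does the same for the second coordinate. Alternating the two gives a mean-square factor $o(1/b)$ per epoch.

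No single distribution removes the noise from both coordinates. Every fixed distribution therefore has a factor of order $1/b$. So the independence of the counts cannot be dropped from Theorem 2.

## 5 Conclusions

We determined the largest possible value of adaptive sampling for mini-batch SARAH with independently sampled large batches. On every quadratic finite sum it is at most a factor $2e^\gamma$ in batch size, and there are least-squares problems on which this factor is approached. Any larger gain over uniform sampling can, up to this factor, be obtained with a fixed distribution, or with a fixed schedule in the case of step-by-step rules. Finding that distribution is a convex problem, and for least squares it has a closed form.

The results concern mean-square error and importance-weighted estimators whose probabilities are bounded below. They are asymptotic in $b$, and the threshold may depend on the dimension and the data. For non-quadratic objectives they are local. They do not cover rules that react within an epoch to fluctuations of size $b^{-1/2}$, and they leave open whether a universal constant exists for least squares with batches of exactly fixed size.
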